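# Sharp Bounds on Approximating Random Spanning Trees with Sum Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable and complete Sum Product Networks (D&C SPNs) are generative models whose marginals can be computed in a single pass. Martens and Medabalimi showed that they need size $2^{m/30240}$ to capture the uniform distribution $\mathcal D$ over the spanning trees of the complete graph on $m$ vertices, even though $\mathcal D$ has tractable marginals. That bound concerns networks whose error tends to zero. We ask how well a network of a given size can fit $\mathcal D$ in log-likelihood.

For subexponential size we determine the answer to leading order. The smallest KL divergence achievable in size $2^{o(m)}$ is $(\kappa+o(1))m$, where $\kappa\approx0.266$ is an explicit integral, and a simple network of size $O(m^3)$ attains it. We then locate the size at which the loss per vertex vanishes, to within one percent in the base of the exponential. For $b<4/3$, every network of size $b^m$ is at total variation distance $1-e^{-\Omega(m)}$ from $\mathcal D$. For $b>1+\frac{\ln2}{2}\approx1.3466$, networks of size $b^m$ achieve KL divergence $o(m)$.

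## 1 Introduction

Sum Product Networks (Poon and Domingos, 2011) represent a distribution by an arithmetic circuit with non-negative weights. Two structural conditions, decomposability and completeness, make every marginal of this distribution easy to compute.

These conditions rule out efficient representations of some distributions whose marginals are easy for other reasons. The example of Martens and Medabalimi (2014) is the uniform distribution $\mathcal D$ over the spanning trees of the complete graph $K_m$. They proved that, for $m\ge20$, if a sequence of D&C SPNs of size at most $s$ converges to $\mathcal D$, then $s\ge2^{m/30240}$. They expected that the constant could be improved.

A trained model, however, is usually judged by its log-likelihood, and a bound on networks that converge to $\mathcal D$ says little about this. The distinction matters for trees in particular. *Directed* spanning trees also need exponential size to be computed exactly (Jerrum and Snir, 1982). Yet letting each non-root vertex pick a parent independently approximates them with KL divergence at most $\ln m$. So how well can a small network fit $\mathcal D$, and how large must a network be before its loss per vertex becomes negligible?

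In this work we answer the first question to leading order and the second almost sharply. The results are summarized below, with the elementary fully factorized model as a baseline.

| D&C SPNs allowed | Smallest KL divergence from $\mathcal D$ |
|---|---|
| fully factorized | $(1-\ln2+o(1))m\approx0.307m$ |
| any size bound from $O(m^3)$ to $2^{o(m)}$ | $(\kappa+o(1))m\approx0.266m$ |
| size $b^m$, with $1<b<4/3$ | $\Theta(m)$ |
| size $b^m$, with $b>1+\frac{\ln2}{2}$ | $o(m)$ |

In particular, the exponent $1/30240$ can be raised to $0.415$, even for networks that are only asked to have KL divergence $o(m)$. For such networks it cannot be raised to $0.430$. The lower bounds are unconditional and hold at every depth.

In Section 2 we fix notation and recall two facts about $\mathcal D$.

In Section 3 we give the two decompositions of D&C SPNs on which our lower bounds rest.

In Section 4 we construct a network of size $O(m^3)$ and prove that it is asymptotically optimal among all networks of subexponential size.

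In Section 5 we review the earlier lower bounds for spanning trees, prove the lower bound with base $4/3$, and give the construction with base $1+\frac{\ln2}{2}$.

All proofs are in the appendix.

## 2 Definitions and Notation

### 2.1 Sum Product Networks

An *SPN* over binary variables $x$ is a directed acyclic graph with a single root. Each leaf is a non-negative constant or a non-negative function of one variable. Every other node computes either the product of its children or a sum of them with non-negative weights. The *size* of an SPN is its number of nodes. Its distribution $p$ is its output $q(x)$, normalized to have total mass 1.

The *scope* of a node is the set of variables appearing in the leaves below it. An SPN is *decomposable* if the children of each product node have disjoint scopes, and *complete* if the children of each sum node have equal scopes. A *D&C SPN* has both properties.

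### 2.2 The spanning tree distribution

There is one variable for each of the $n=\binom m2$ edges of $K_m$, and we identify an assignment with a graph on $[m]=\{1,\dots,m\}$. The distribution $\mathcal D$ gives probability $m^{2-m}$ to each spanning tree $T$. We root trees at vertex 1, so that every other vertex has a *parent edge*. A vertex counts as one of its own descendants.

For a set $E$ of edges, $\mathcal D_E$ denotes the law of $T\cap E$. A *coloring* is a partition of the edges of $K_m$ into classes. A distribution *factorizes* over a coloring if its restrictions to the classes are independent.

**Fact 1** (see Moon, 1970). *If $F$ is a forest with components $C$, then $\mathcal D(F\subseteq T)=m^{-|F|}\prod_C|C|$. Here $|F|$ counts edges and $|C|$ counts vertices. In particular, $\mathcal D(F\subseteq T)\le(2/m)^{|F|}$ for every edge set $F$.*

**Fact 2** (Pemantle and Peres, 2014). *Suppose a function $f$ of graphs changes by at most $c$ when one edge is added or removed. Then $\mathcal D(f\ge\mathbb Ef+a)\le\exp(-a^2/(8c^2m))$ for all $a>0$.*

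### 2.3 Measures of approximation

Logarithms are natural, and asymptotic notation refers to $m\to\infty$. The loss in expected log-likelihood from using $p$ in place of $\mathcal D$ is $\mathrm{KL}(\mathcal D\|p)$. The *overlap*
$$\mathrm{ov}(\mathcal D,p)=\sum_x\min\{\mathcal D(x),p(x)\}$$
is one minus the total variation distance. By the inequality of Bretagnolle and Huber (1979), $\mathrm{ov}(\mathcal D,p)\ge\frac12e^{-\mathrm{KL}(\mathcal D\|p)}$.

## 3 Decomposing D&C SPNs

Writing a small circuit as a short sum of products is a classical technique (Hyafil, 1979; Valiant, 1980; Jerrum and Snir, 1982). It is also the first step taken by Martens and Medabalimi. We need two variants of it.

**Lemma 3.** *Fix $\alpha\in(0,1)$, let $r=\lfloor2/\alpha\rfloor+1$, and let $m$ be large. Suppose $p$ is the distribution of a D&C SPN of size $s$.*

1. *There are at most $(3ns)^r$ distributions $\mu_j$ with $p\le\sum_j\mu_j$. Each factorizes over a coloring with at most $r$ classes, each class having at most $\alpha n$ edges.*
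2. *There are at most $3nm^2s$ distributions $\mu_j$, and weights $w_j\ge0$ of sum at most 1, such that $p=\sum_jw_j\mu_j$ on all graphs with $m-1$ edges. Each $\mu_j$ factorizes over a coloring with three classes, and is supported on graphs with at most $(m-1)/2$ edges of each color.*

In both parts the coloring may vary with $j$.

## 4 The Best Network of Subexponential Size

### 4.1 Constructing the network

For each vertex $v\ge2$, let $E_v=\{uv:u<v\}$. These stars partition the edges of $K_m$. Our model gives each star its correct marginal and makes the stars independent:
$$p^\star=\prod_{v=2}^m\mathcal D_{E_v}.$$

To state its loss, let $N_z$, for $z\in[0,1]$, be the sum of independent Bernoulli$(z)$ and Poisson$(z)$ variables. Thus $\Pr(N_z=k)=e^{-z}z^k(k+1-z)/k!$. This is the limiting law of the number of tree edges in a star of $zm$ edges. Define
$$\varphi(z)=\mathbb E\ln(1+N_z-z),\qquad\kappa=\frac12-\int_0^1\varphi(z)\,dz.$$
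Numerically, $\kappa\approx0.266$.

**Proposition 4.** *The distribution $p^\star$ has a D&C SPN of size $O(m^3)$, and $\mathrm{KL}(\mathcal D\|p^\star)=(\kappa+o(1))m$.*

### 4.2 Main lower bound result

The model $p^\star$ only counts the earlier neighbors of each vertex. Nevertheless, no network of subexponential size does better to leading order.

**Theorem 5.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $m$, every D&C SPN of size at most $e^{\delta m}$ satisfies*
$$\mathrm{KL}(\mathcal D\|p)\ge(\kappa-\varepsilon)m.$$

The proof shows more: all but an exponentially small fraction of the trees have $p(T)\le e^{-(\kappa-\varepsilon)m}\mathcal D(T)$.

By the first part of Lemma 3, it suffices to understand distributions that factorize over small color classes. On most trees such a distribution cannot greatly exceed the product of the true marginals. We control these marginals with the standard bound on the number of spanning trees by a product of degrees (see e.g. Kostochka, 1995).

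**Lemma 6.** *For every edge set $E$ and every forest $F\subseteq E$,*
$$\mathcal D_E(F)\le m^{2-|F|}\prod_C\ \sum_{v\in C}\Big(1-\frac{\deg_E(v)}m\Big),$$
*where $C$ ranges over the components of the graph $([m],F)$.*

A color class carries useful information about the degree of a vertex only if it contains a sizable fraction of the edges there. A small class can do this at few vertices, so almost every edge is useful to at most one of its endpoints. Directing each edge out of that endpoint turns the problem into an optimization over orientations of $K_m$. The next lemma says that the transitive orientation, which is the one used by $p^\star$, is best.

**Lemma 7.** *The function $\varphi$ is convex. Moreover, suppose the edges of $K_m$ are colored and oriented arbitrarily, and $mz_{v,i}$ edges of color $i$ are directed out of $v$. Then*
$$\sum_{v,i}\varphi(z_{v,i})\le m\int_0^1\varphi(z)\,dz+o(m).$$

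Together with Fact 2, these lemmas give the following estimate, from which Theorem 5 follows by a union bound.

**Lemma 8.** *For every $\varepsilon>0$ there are $\alpha,c>0$ such that the following holds for each fixed $r$ and large $m$. If $E_1,\dots,E_r$ is a coloring with all $|E_i|\le\alpha n$, then with $\mathcal D$-probability at least $1-2e^{-cm}$,*
$$\prod_i\mathcal D_{E_i}(T\cap E_i)\le e^{-(\kappa-\varepsilon)m}\,\mathcal D(T).$$

## 5 The Size Needed for a Vanishing Loss

The base $4/3$ first appeared in the work of Jerrum and Snir (1982), on exact monotone computation of the directed spanning tree polynomial. Jukna and Seiwert (2019) pointed out that this argument depends on the edges being directed. They proved a bound of $2^{\Omega(\sqrt m)}$ for undirected trees by another method. Chattopadhyay et al. (2022) extended the directed bounds to expanders and to small perturbations of the full set-multilinear polynomial.

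None of these results bounds the statistical distance from $\mathcal D$. Lower bounds for approximation are known for other targets, for instance against deterministic circuits (de Colnet and Mengel, 2020; Leland and Choi, 2025). Product approximations to uniform spanning trees are also studied by Mészáros and Peled (2026).

As noted in the introduction, the directed problem becomes easy once approximation is allowed. We show that its constant $4/3$ nevertheless gives a lower bound for even very weak approximation of undirected trees.

### 5.1 Main lower bound result

**Theorem 9.** *For every $b<4/3$ there is a $\delta>0$ such that, for large $m$, every D&C SPN of size at most $b^m$ satisfies*
$$\mathrm{ov}(\mathcal D,p)\le e^{-\delta m},\qquad\text{and hence}\qquad\mathrm{KL}(\mathcal D\|p)\ge\delta m-\ln2.$$

Convergence to $\mathcal D$ forces the overlap to tend to 1. So this also replaces $2^{m/30240}$ by $(4/3-o(1))^m$ in the theorem of Martens and Medabalimi.

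Consider one term of the second decomposition in Lemma 3, and suppose we knew the color of each vertex's parent edge. An edge between vertices with different assigned colors could then serve as a parent edge for at most one of them. This leaves at most $3m/4$ choices per vertex on average, which is the counting argument of Jerrum and Snir.

In their setting the circuit supplies these colors. In ours they vary from tree to tree, and the term may also put nearly all of its mass on graphs that are not trees. The main work is to show that the colors can still be predicted.

### 5.2 Predicting the colors of parent edges

We first record that most vertices of a random tree have few descendants.

**Lemma 10.** *For every $\eta>0$ there are $L$ and $c>0$ such that, for large $m$, with $\mathcal D$-probability at least $1-e^{-cm}$ at most $\eta m$ vertices have more than $L$ descendants.*

Now color the edges red and blue, and suppose the two parts of the tree are nearly independent. If a typical vertex $v$ has a red parent edge, then its blue edges lead only to a small branch. If it has a blue parent edge, the same is true of its red edges. If both situations were plausible, near-independence would let them occur together. But then $v$ would lie in a small connected component, which is impossible in a spanning tree.

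This argument also needs independence between different locations within one color. We obtain it by conditioning on a few random observations, which is the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). Our observations are transcripts of an exchange between the two colors, and we track their effect on mutual information as is usual in information complexity (e.g. Barak et al., 2010).

**Lemma 11.** *For every $\eta>0$ there is a $\delta>0$ such that the following holds for large $m$. Let $T$ be a random spanning tree whose law is pointwise at most $e^{\delta m}\mathcal D$. Let $J$ be a random variable with at most $2^m$ values, each specifying a red/blue coloring, and suppose that*
$$I(T_{\rm red};T_{\rm blue}\mid J)\le\delta m.$$
*Let $O$ be the set of vertices whose parent edge is red. Then there is a function $X$, mapping a value of $J$ and an edge set to a vertex set, such that with probability at least $9/10$ some $R\subseteq T$ satisfies*
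$$|R|\le\eta m\qquad\text{and}\qquad|X(J,R)\,\triangle\,O|\le\eta m.$$

### 5.3 A nearly matching construction

**Theorem 12.** *For every $b>1+\frac{\ln2}2$ and large $m$, there are D&C SPNs of size at most $b^m$ with $\mathrm{KL}(\mathcal D\|p)=o(m)$.*

We would like every vertex to pick its parent independently. This violates decomposability, because both endpoints of an edge would have it in their scope. So the network guesses an orientation of $K_m$, and each vertex picks among its outgoing edges. Guessing an orientation that agrees with the tree costs one bit per tree edge.

These bits need not all be stored at once. If the vertices are processed in order, a bit is needed only between the times at which the two endpoints of its edge are processed. The network also guesses the order, favoring orders in which tree edges are short. Both guesses come from random codebooks, in the manner of Wyner (1975). Trading the cost of the order against the number of stored bits gives the base $1+\frac{\ln2}2$.

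## 6 Discussion and future directions

Among D&C SPNs of subexponential size, the best fit to $\mathcal D$ removes only about 13% of the loss of the fully factorized model, and cubic size already achieves it. Removing essentially all of the loss takes size between $1.333^m$ and $1.347^m$. We have not closed this last gap. Some questions that remain are:

- Is the threshold base $4/3$, $1+\frac{\ln2}2$, or something in between?
- How does the optimal loss per vertex fall from $\kappa$ to 0 as the base grows?
- Theorem 12 gives a small loss per vertex, but it does not give a small total variation distance. Does the latter require a larger base?

## References

B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

A. Chattopadhyay, R. Datta, U. Ghosal, and P. Mukhopadhyay. Monotone complexity of spanning tree polynomial re-visited. *ITCS*, 2022. arXiv:2109.06941.

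A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.

L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM J. Comput.*, 8(2), 1979.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3), 1982.

S. Jukna and H. Seiwert. Greedy can beat pure dynamic programming. *Inf. Process. Lett.*, 142, 2019. arXiv:1803.05380.

A. V. Kostochka. The number of spanning trees in graphs with a given degree sequence. *Random Structures & Algorithms*, 6, 1995.

H. G. Landau. On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.*, 15, 1953.

J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. *NeurIPS*, 2025.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

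A. Mészáros and Y. Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.

A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19, 2008.

J. W. Moon. *Counting Labelled Trees*. Canadian Mathematical Congress, 1970.

R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23, 2014.

H. Poon and P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

L. G. Valiant. Negation can be exponentially powerful. *Theor. Comput. Sci.*, 12, 1980.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

## A Proofs for Section 3

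**Proof of Lemma 3.** Absorb all nodes of empty scope into weights, and replace each product node by a binary tree of products. If some variables are missing from the root's scope, multiply the root by leaves on those variables that always equal 1. The resulting D&C SPN has at most $3ns$ nodes, all with non-empty scope.

A *parse tree* is obtained by descending from the root, keeping one child of each sum node and both children of each product node. Its value is the product of its weights and leaves, and $q$ is the sum of these values. Below a node $u$, a parse tree has exactly one leaf for each variable in the scope of $u$.

Let $U$ be a set of nodes that includes the root, and let $q_U$ be the sum of the values of the parse trees containing $U$. Two nodes of a parse tree are comparable exactly when their scopes intersect. Since the network is acyclic, the ancestor relation on $U$ is therefore the same in all of these parse trees.

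Cutting at $U$ splits such a parse tree into pieces, one for each $u\in U$, and the pieces can be chosen independently. Hence $q_U$ is a product of non-negative functions, one for each $u\in U$. The function for $u$ depends only on the *class of $u$*, which is the scope of $u$ minus the scopes of the members of $U$ below it.

*Part 1.* Given a parse tree, repeatedly select a lowest node whose scope contains at least $\alpha n/2$ unassigned variables, and assign those variables to it. It receives at most $\alpha n$ variables, since it has at most two children. When this is no longer possible, assign the remaining variables to the root.

This produces a set $U$ of at most $r$ nodes whose classes have size at most $\alpha n$. Thus $q\le\sum_Uq_U$, with at most $(3ns)^r$ terms. Each $q_U$ has total mass at most that of $q$, so normalizing the non-zero terms proves the claim.

*Part 2.* Fix a graph with $m-1$ edges. In any parse tree, the nodes whose scopes contain more than half of these edges form a path starting at the root. The last node $u$ of the path is a product node. It is the only node of the parse tree whose scope contains more than half of the edges while the scope of each child contains at most half.

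The sum over all parse trees containing $u$ factorizes over three classes: the scopes of its two children, and the remaining variables. Multiply each factor by the indicator of a prescribed number of edges in its class. Then sum over $u$, and over the at most $m^2$ triples of counts that total $m-1$ and meet the condition above. On graphs with $m-1$ edges, every parse tree is counted exactly once. Normalizing proves the claim. ∎

## B Proofs for Section 4

**Proof of Proposition 4.** Let $E$ be a set of $d$ edges at a common vertex, and let $F\subseteq E$ have $k$ edges. By Fact 1 and inclusion–exclusion,
$$\mathcal D_E(F)=\sum_j(-1)^j\binom{d-k}j\frac{k+j+1}{m^{k+j}}=m^{-k}\Big(1-\frac1m\Big)^{d-k-1}\Big(k+1-\frac{d+1}m\Big).\tag{1}$$
Multiplying by $\binom dk$ gives, for each fixed $k$ and uniformly in $d$,
$$\mathcal D(|T\cap E|=k)=\Pr(N_{d/m}=k)+o(1).\tag{2}$$
The left side is always at most $2(k+1)/k!$.

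Expression (1) depends on $F$ only through $k$. To compute it, use a node for each pair $(i,k)$, indicating that exactly $k$ of the first $i$ edges of $E$ are present. The usual recurrence for these indicators is decomposable and complete and has $O(m^2)$ nodes. Taking the product over the stars gives size $O(m^3)$.

Let $k_v=|T\cap E_v|$. Since $\sum_vk_v=m-1$, equation (1) gives
$$\ln\frac{\mathcal D(T)}{p^\star(T)}=\frac m2-\sum_{v=2}^m\ln\Big(k_v+1-\frac vm\Big)+O(\ln m).$$
By (1), the factorial tail bound, and the continuity of $y\ln y$ at 0, the term for $v$ has expectation $\varphi(v/m)+o(1)$, uniformly in $v$. The resulting Riemann sum proves the claim. ∎

**Proof of Lemma 6.** A tree $T$ with $T\cap E=F$ is determined by the edge through which it leaves each component $C\not\ni1$ in the direction of the root. This edge is not in $E$, so there are at most $\sum_{v\in C}(m-\deg_E(v))$ choices for it. The same expression is at least 1 for the component of the root, so we may include that factor too. There are $m-|F|$ components, and dividing by $m^{m-2}$ gives the result. ∎

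**Proof of Lemma 7.** Let $\psi(y)=y\ln y$ and let $\Pi_z$ be Poisson$(z)$. Then $\varphi(z)=\mathbb E\,\psi(1+\Pi_z-z)$, which is continuous on $[0,1]$ and has $\varphi(0)=0$. Define
$$(Af)(y)=f(y+1)-f(y)-f'(y)=\int_0^1(1-t)f''(y+t)\,dt.$$
Differentiating the series twice gives $\varphi''(z)=\mathbb E\,(A^2\psi)(1+\Pi_z-z)$ for $0<z<1$. Since $\psi^{(4)}(y)=2/y^3>0$, we have $A^2\psi>0$. So $\varphi$ is convex.

A convex function vanishing at 0 is superadditive. Hence $\sum_i\varphi(z_{v,i})\le\varphi(d_v/m)$, where $d_v$ is the out-degree of $v$. Any $j$ vertices have total out-degree at least $\binom j2$, with equality for $j=m$. Thus $(d_v)$ is majorized by $(0,1,\dots,m-1)$, as observed by Landau (1953). By convexity,
$$\sum_v\varphi(d_v/m)\le\sum_{j=0}^{m-1}\varphi(j/m)=m\int_0^1\varphi+o(m).\qquad∎$$

**Proof of Lemma 8.** Let $\eta\in(0,1/2)$ be small, and put $\alpha=\eta^3$ and $y_{v,i}=\deg_{E_i}(v)/m$. Call the pair $(v,i)$ *heavy* if $y_{v,i}>\eta$. Each color has at most $\eta^2m$ heavy vertices, and there are at most $m/\eta$ heavy pairs in total. Call an edge *contested* if both of its endpoints are heavy for its color. There are at most $\eta m^2/2$ contested edges.

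If exactly one endpoint of an edge is heavy for its color, direct the edge out of that endpoint. Direct the other edges arbitrarily. Define $z_{v,i}$ as in Lemma 7. Let $k_{v,i}$ be the number of edges of $T$ that have color $i$ and are directed out of $v$, and put
$$f_{v,i}=\max\{1+k_{v,i}-z_{v,i},\ \eta\}.$$

We compare the factor of a component $C$ of $T\cap E_i$ in Lemma 6 with $\prod_{v\in C}f_{v,i}\,e^{-(y_{v,i}-z_{v,i})}$. If $C=\{v\}$, then
$$1-y_{v,i}\le(1-z_{v,i})\big(1-(y_{v,i}-z_{v,i})\big)\le f_{v,i}\,e^{-(y_{v,i}-z_{v,i})}.$$
If $|C|\ge2$, we use $\sum_{v\in C}k_{v,i}=|C|-1$ to get
$$\sum_{v\in C}(1-y_{v,i})\le1+\sum_{v\in C}(k_{v,i}-z_{v,i})\le\prod_{v\in C:\ k_{v,i}\ge1}f_{v,i}.$$
In this case the comparison loses, in the logarithm, at most $y_{v,i}-z_{v,i}$ for each $v\in C$, and a further $\ln(1/f_{v,i})$ if $k_{v,i}=0$. We bound these losses as follows.

- At most $2m$ pairs $(v,i)$ lie in components with $|C|\ge2$. Each one that is not heavy loses at most $\eta-\ln(1-\eta)\le3\eta$.
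- For a heavy pair, $m(y_{v,i}-z_{v,i})$ counts edges directed into $v$, all of which are contested. So these terms total at most $\eta m/2$.
- A heavy pair in such a component with $k_{v,i}=0$ is the head of a contested edge of $T$. Its further loss is at most $\ln(1/\eta)$.

Let $Q(T)$ be the number of contested edges of $T$, and let $S(T)=\sum_{v,i}\ln f_{v,i}$. Since $\sum_{v,i}(y_{v,i}-z_{v,i})=(m-1)/2$, Lemma 6 gives
$$\ln\frac{\prod_i\mathcal D_{E_i}(T\cap E_i)}{\mathcal D(T)}\le S(T)-\frac m2+7\eta m+Q(T)\ln\frac1\eta+O(r\ln m).\tag{3}$$

By Fact 1, $\mathbb EQ\le\eta m$. By (2) and its tail bound,
$$\mathbb E\ln f_{v,i}=\mathbb E\ln\max\{1+N_z-z,\eta\}+o(1),\qquad z=z_{v,i}.$$
The maximum matters only when $N_z=0$ and $z>1-\eta$. It then adds $(1-z)e^{-z}\ln\frac\eta{1-z}\le\eta$ to $\varphi(z)$, and this happens for at most one color per vertex. So Lemma 7 gives $\mathbb ES\le m\int_0^1\varphi+\eta m+o(m)$.

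One edge changes $Q$ by at most 1 and $S$ by at most $\ln(2/\eta)$. By Fact 2, neither exceeds its mean by more than $\eta m$, except with probability $2e^{-cm}$, where $c>0$ depends only on $\eta$. The right side of (3) is then at most $(-\kappa+O(\eta\ln\frac1\eta)+o(1))m$. Choosing $\eta$ small completes the proof. ∎

**Proof of Theorem 5.** Apply Lemma 8 with $\varepsilon/4$, and then Part 1 of Lemma 3 with the resulting $\alpha$. Consider one term $\mu=\prod_i\mu^{(i)}$, with classes $E_i$.

Under $\mathcal D$, the ratio $\mu^{(i)}(T\cap E_i)/\mathcal D_{E_i}(T\cap E_i)$ has mean at most 1. So it exceeds $e^{\varepsilon m/(4r)}$ with probability at most $e^{-\varepsilon m/(4r)}$. Together with Lemma 8, this shows that
$$\mu(T)\le e^{-(\kappa-\varepsilon/2)m}\mathcal D(T)$$
except with probability $2e^{-cm}+re^{-\varepsilon m/(4r)}$.

There are at most $e^{(r\delta+o(1))m}$ terms. For small $\delta$, a union bound therefore gives $p(T)\le e^{-(\kappa-3\varepsilon/4)m}\mathcal D(T)$ outside a set $B$ of trees with $\mathcal D(B)=e^{-\Omega(m)}$. By the log-sum inequality, the contribution of $B$ to the KL divergence is at least $\mathcal D(B)\ln\mathcal D(B)\ge-1$. The theorem follows. ∎

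## C Proofs for Section 5

**Proof of Lemma 10.** The vertices with more than $L$ descendants form a subtree containing the root. Its childless vertices have disjoint sets of descendants in $T$, so there are at most $m/L$ of them. If it has more than $\eta m$ vertices, it contains a rooted subtree with exactly $t=\lfloor\eta m\rfloor$ edges and at most $m/L$ childless vertices.

Such a subtree is specified by the shape of a depth-first walk and by its labels in order of discovery. The walk changes direction at most $2m/L$ times, so there are at most $(eL)^{2m/L}$ shapes. There are $(m-1)\cdots(m-t)\le m^te^{-t^2/(2m)}$ label sequences. By Fact 1, each subtree lies in $T$ with probability $(t+1)m^{-t}$.

The total probability is at most $m(eL)^{2m/L}e^{-t^2/(2m)}$, which is exponentially small when $L$ is large. ∎

**Proof of Lemma 11.** Take $L$ from Lemma 10, applied with $\eta/3$. Below, $C$ denotes constants depending only on $L$. We will choose small constants $\theta$, $\xi$ and $\delta$, in this order.

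*Step 1: probes.* A *probe* of a colored graph starts from a tuple $u=(u_1,\dots,u_L)$ of independent uniform vertices and runs for $2L$ rounds. In each round it asks for the red neighbors and the blue neighbors of every vertex found so far. If a list has more than $2L$ entries, only the $2L$ smallest are returned. Let $Z$ denote the sequence of answers. It reveals at most $C$ edges, and for fixed $u$ it has the following properties.

- Each event $\{Z=z\}$ is the intersection of an event about the red edges with an event about the blue edges.
- The probe gives the same answers on any subgraph that contains the revealed edges.
- For each $u_i$, it determines whether the red component, the blue component, or the full component of $u_i$ has fewer than $2L$ vertices. If so, it determines that component.

*Step 2: conditioning.* Let $Y_k$ consist of $J$ together with the starts and answers of $k$ independent probes of $T$. Given $Y_k$, let $\nu$ be the law of $T$, and let $\rho$ be the product of its red and blue marginals. Put
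$$a_k=I(T_{\rm red};T_{\rm blue}\mid Y_k)=\mathbb E\,\mathrm{KL}(\nu\|\rho).$$

Let $Z$ be a fresh probe with start $u$, and write $\nu_Z,\rho_Z$ for its laws given $u$. By the first property, $\rho$ conditioned on $Z$ is still a product. The divergence of a joint law from any product is at least its mutual information. So the chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu_Z\|\rho_Z)\le a_k-a_{k+1}.$$
Next put $h_k=H(Z\mid Y_k,u)\le C\ln m$. For a second fresh probe $Z'$ with start $u'$,
$$I(Z;Z'\mid Y_k,u,u')=h_k-h_{k+1}.$$

Both right sides are non-negative and telescope, and $a_0\le\delta m$. So there is a $k\le\sqrt\delta\,m$ at which the first is at most $3\sqrt\delta$ and the second is $o(1)$. Fix this $k$, and define two functions of $Y_k$:
$$\tau=\mathbb E_u\,\mathrm{TV}(\nu_Z,\rho_Z),\qquad\sigma=\mathbb E_{u,u'}\,\|\nu_{Z,Z'}-\nu_Z\otimes\nu_{Z'}\|_1.$$
By the inequalities of Pinsker and Jensen, for large $m$,
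$$\mathbb E(\tau+\sigma)\le2\delta^{1/4}.\tag{4}$$

Let $R\subseteq T$ be the set of edges revealed by the $k$ probes. Then $|R|\le C\sqrt\delta\,m\le\eta m/(12L)$ for small $\delta$. By the second property of probes, once the starts are fixed, $Y_k$ is a function of $(J,R)$. In Steps 3 and 4 we condition on $Y_k$.

*Step 3: patterns.* A *pattern* of a given color is a forest $P$ of that color on a specified set of $v(P)\le L$ vertices. It may be empty or have isolated vertices. Let $e(P)$ be its number of edges, so that it has $v(P)-e(P)$ components. We say that $P$ *holds* in a graph if each of its components is a component of that color's subgraph. Put
$$w(P)=m^{e(P)}\,\nu(P\text{ holds}),$$
and define $w$ in the same way on vertex-disjoint unions of two patterns. In any graph, at most $\binom mj$ patterns of one color with $j$ components hold. Hence, for each color,
$$\sum_Pm^{-v(P)}w(P)\le\sum_j\frac1{j!}<3.\tag{5}$$

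Summing over vertex-disjoint patterns of one color, we also have
$$\sum_{P,P'}m^{-v(P)-v(P')}\,\big|w(P\cup P')-w(P)w(P')\big|\le L^2\sigma.\tag{6}$$
To see this, note that empty patterns contribute nothing, and fix the numbers $j,j'\in[L]$ of components. The summand equals
$$m^{-j-j'}\,\big|\nu(P,P'\text{ hold})-\nu(P\text{ holds})\,\nu(P'\text{ holds})\big|.$$
Here $m^{-j}$ is the probability that $u$ begins with the smallest vertices of the components of $P$, in increasing order. For fixed $u$, the patterns with this property define disjoint events determined by $Z$. The same is true of $u'$, $P'$ and $Z'$. So each pair $(j,j')$ contributes at most $\sigma$.

*Step 4: branches.* A *red branch at $v$* is a tree $F$ on at most $L$ vertices, including $v$, whose edges at $v$ are all red. Its other edges may have either color, and it may consist of $v$ alone. It *occurs* in a graph $G$ if $F\subseteq G$ and $F$ contains every red edge of $G$ at $v$ and every edge of $G$ meeting $V(F)\setminus\{v\}$.

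Equivalently, two patterns hold: the red part of $F$ on $V(F)$, and the blue part of $F$ on $V(F)\setminus\{v\}$. Blue branches are defined symmetrically. At most one branch of each color occurs at a given vertex, and a probe determines which branches occur at $u_1$.

Define the *mass* of a branch $F$ to be $m^{-e(F)}$. If its patterns are $P_{\rm red}$ and $P_{\rm blue}$, then
$$\rho(F\text{ occurs})=m^{-e(F)}\,w(P_{\rm red})\,w(P_{\rm blue}).$$
Call $F$ *likely* if both values of $w$ are at least $\theta$, and *unlikely* otherwise.

For an unlikely branch, the product of the two values is at most $\theta$ times their sum. The branches having a given pattern $P$ have total mass at most $Cm^{1-v(P)}$. So by (5), the expected number of unlikely branches occurring under $\rho$ is at most $C\theta m$. By the definition of $\tau$,
$$\mathbb E_\nu\,\#\{v:\text{an unlikely branch occurs at }v\}\le(C\theta+\tau)m.\tag{7}$$

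Let $\Lambda_{\rm red}(v)$ and $\Lambda_{\rm blue}(v)$ be the total masses of the likely red and blue branches at $v$. We claim that
$$\sum_v\Lambda_{\rm red}(v)\Lambda_{\rm blue}(v)\le C\theta^{-4}(\tau+\sigma)m+C.\tag{8}$$
The left side is the sum of $m^{-e(F)-e(F')}$ over triples $(v,F,F')$, where $F$ is a likely red branch and $F'$ a likely blue branch at $v$. We split the triples into three groups.

First, the triples in which $F$ and $F'$ share a vertex other than $v$ contribute at most $C$.

For every other triple, the two patterns $P,P'$ of either color partition $V(F)\cup V(F')$. So $m^{-e(F)-e(F')}=m^{1-v(P)-v(P')}$, and each pair $(P,P')$ comes from at most $C$ triples. The second group consists of those triples with $|w(P\cup P')-w(P)w(P')|>\theta^2/2$ in some color. By (6), they contribute at most $C\theta^{-2}\sigma m$.

In the third group, $w(P\cup P')\ge\theta^2/2$ in both colors, and therefore
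$$\rho(F\text{ and }F'\text{ occur})\ge\tfrac14\theta^4\,m^{-e(F)-e(F')}.$$
For fixed $v$ these events are disjoint, and each places $v$ in a component with fewer than $2L$ vertices. This never happens under $\nu$, which is supported on spanning trees. Their $\rho$-probabilities thus sum to at most $\tau m$ over all $v$, so the third group contributes at most $4\theta^{-4}\tau m$. This proves (8).

*Step 5: the prediction.* Predict that the parent edge of $v$ has the color $c(v)$ for which $\Lambda_c(v)$ is smaller, breaking ties arbitrarily. Let $X$ be the set of non-root vertices predicted red. Let $\mathcal B$ be the family of all likely branches of color $c(v)$ at $v$, over all $v$.

By Cauchy–Schwarz, the mass of $\mathcal B$ is at most $\big(m\sum_v\Lambda_{\rm red}(v)\Lambda_{\rm blue}(v)\big)^{1/2}$. By (4), (8) and Markov's inequality, it is at most $\xi m$ with probability at least $0.96$, provided $\delta$ is small.

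Suppose the prediction is wrong at a vertex $v$ with at most $L$ descendants. Then all edges of $T$ of color $c(v)$ at $v$ lead to children. Together with the subtrees below them, they form a branch of color $c(v)$ that occurs at $v$. So every error is of one of three kinds.

(a) *The vertex has more than $L$ descendants.* By Lemma 10 and the hypothesis on the law of $T$, for small $\delta$ there are at most $\eta m/3$ such errors with probability $1-o(1)$.

(b) *Its branch is unlikely.* By (4), (7) and Markov's inequality, for small $\theta$ and $\delta$ there are at most $\eta m/3$ such errors with probability at least $0.96$.

(c) *Its branch lies in $\mathcal B$.* Suppose there are more than $\eta m/3$ such errors. Every vertex lies in at most $L$ of the corresponding branches, so at most $2L|R|\le\eta m/6$ of them meet an edge of $R$. From the rest we can greedily select $N=\lceil\eta m/(6L^2)\rceil$ that are pairwise vertex-disjoint.

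Fix the starts of the probes, so that $\mathcal B$ is a function of $(J,R)$. Consider the trees that, for some value of $(J,R)$ at which $\mathcal B$ has mass at most $\xi m$, contain $R$ and $N$ members of $\mathcal B$ disjoint from $R$ and from each other. By Fact 1, their $\mathcal D$-probability is at most
$$2^m\sum_R\Big(\frac2m\Big)^{|R|}\frac{(2^L\xi m)^N}{N!}\le(2e)^m\Big(\frac{6eL^22^L\xi}\eta\Big)^N,$$
where we used $\sum_R(2/m)^{|R|}\le(1+2/m)^n\le e^m$. For small $\xi$ this is at most $e^{-m}$. The starts are independent of $T$, so the actual probability is at most $e^{\delta m-m}=o(1)$.

Altogether, there are at most $\eta m$ errors with probability at least $0.92-o(1)$. By averaging, we can fix the starts so that this probability is at least $9/10$. Then $X$ is a function of $(J,R)$, as required. ∎

**Proof of Theorem 9.** Let $\eta$ be small, and take $\delta\le\eta$ as in Lemma 11. Suppose that $\mathrm{ov}(\mathcal D,p)\ge e^{-\delta m}$. Apply Part 2 of Lemma 3, and let $M\le3nm^2b^m\le2^m$ be the number of terms.

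Draw $T$ with probability proportional to $\min\{\mathcal D,p\}$. Given $T$, draw $J=j$ with probability $w_j\mu_j(T)/p(T)$. The law of $T$ is at most $e^{\delta m}\mathcal D$, and the joint law of $(J,T)$ is at most $e^{\delta m}w_j\mu_j(T)$. Since $\sum_jw_j\le1$, the chain rule gives
$$\mathbb E_J\,\mathrm{KL}\big(\mathrm{law}(T\mid J)\,\big\|\,\mu_J\big)\le\delta m.$$
As $\mu_J$ factorizes, the mutual information between any one color and the other two, given $J$, is at most $\delta m$.

Let $O_c$ be the set of vertices whose parent edge has color $c$. Apply Lemma 11 three times, with each color in turn playing red. With probability at least $7/10$, there are $R_1,R_2,R_3\subseteq T$ with
$$|R_c|\le\eta m,\qquad|X_c(J,R_c)\triangle O_c|\le\eta m,\qquad|O_c|\le(m-1)/2\qquad(c=1,2,3).$$

We count the trees for which this can happen. First specify $J$ and the set $R=R_1\cup R_2\cup R_3$, of size $t\le3\eta m$. For each edge of $R$, specify which of the $R_c$ contain it and which endpoint is the child, in one of 14 ways. Then specify the three symmetric differences. This determines $O_1,O_2,O_3$ and the parent edges of $t$ vertices.

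For $v\in O_c$, let $A(v)$ be the number of edges of color $c$ at $v$ in $K_m$. An edge joining two different sets $O_c$ is counted by at most one of its endpoints. Hence, including the edges to the root,
$$\sum_{v\ne1}A(v)\le\sum_c|O_c|^2+\sum_{c<c'}|O_c||O_{c'}|=\frac{(m-1)^2+\sum_c|O_c|^2}2\le\frac34(m-1)^2.$$
Apply $y\le e^{y-1}$ to each ratio $y=A(v)/(3m/4)$. It follows that the other $m-1-t$ parent edges can be chosen in at most $(3m/4)^{m-1-t}e^t$ ways.

There are at most $(m^2/2)^t/t!$ choices of $R$. So the number of trees is at most
$$M\Big(\frac e\eta\Big)^{3\eta m}\Big(\frac{3m}4\Big)^{m-1}\sum_{t\le3\eta m}\frac{(26m)^t}{t!}\le M\,m^{m-2}\Big(\frac34\Big)^me^{O(\eta\ln(1/\eta))m}.$$
Each has probability at most $e^{\delta m}m^{2-m}$. Therefore
$$\frac7{10}\le3nm^2\Big(\frac{3b}4\Big)^me^{O(\eta\ln(1/\eta))m},$$
which is false for small $\eta$ and large $m$. The bound on the KL divergence follows from Section 2.3. ∎

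**Proof of Theorem 12.**

*Step 1: a law for the processing times.* Put $\lambda=\ln2$. Times lie in the interval $[-1,1+\lambda]$, which we equip with the uniform distribution. Let $\bar t$ be the point of $[0,\lambda]$ nearest to $t$, and define
$$W(t,t')=\Big(1+\frac\lambda2\Big)e^{-|\bar t-\bar t'|}.$$
For $t\in[0,\lambda]$, the integral of $e^{-|\bar t-\bar t'|}$ over $t'<t$ is $e^{-t}+(1-e^{-t})=1$. By symmetry, so is the integral over $t'>t$. Hence $W(t,\cdot)$ has mean 1 for every $t$.

Let $\pi$ be the law on pairs of times with density $W$ relative to the uniform law. Both of its marginals are uniform. Under $\pi$, a point of $[0,\lambda]$ separates the two times with probability exactly $\gamma=1/(2+\lambda)$. A point at distance $y\le1$ from an end of $[-1,1+\lambda]$ separates them with probability $\gamma y(2-y)\le\gamma$.

In particular, $\mathbb E_\pi|\bar t-\bar t'|=\lambda\gamma$. Writing $\beta=\mathbb E_\pi\ln W$, we obtain
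$$e^\beta\,2^\gamma=1+\frac\lambda2.\tag{9}$$

Fix a large integer $h$, and cut the time interval into $h$ equal parts. For $i\le j$, let $\pi_{ij}$ be the probability that the two times fall in parts $i$ and $j$, in either order.

*Step 2: a codebook of schedules.* A *schedule* assigns a time $t_v$ to every vertex. Its $i$-th *block* is the set of vertices whose times lie in part $i$. Call a tree *typical* if its maximum degree is at most $\ln m$. By Fact 1, a vertex has degree at least $k$ with probability at most $2^k/k!$. So a random tree is typical with probability $1-o(1)$.

For a typical $T$, draw a schedule with density $\prod_{uv\in T}W(t_u,t_v)$ relative to independent uniform times. This is a reversible Markov chain indexed by $T$, in which the times on each edge have law $\pi$. Since $W\ge1/2$, each transition forgets its starting point with probability at least $1/2$. So bounded functions of two edges at distance $d$ have covariance $O(2^{-d})$.

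For fixed $d$, only $o(m^2)$ pairs of edges are within distance $d$. By Chebyshev's inequality, the empirical law of the pairs $(t_v,t_{\mathrm{parent}(v)})$ therefore converges weakly to $\pi$ in probability, uniformly over typical trees. In particular, the empirical law of the times converges to the uniform law. Hence there is a sequence $\varepsilon_m\to0$ such that, with probability at least $1/2$:

1. $\big|\sum_{uv\in T}\ln W(t_u,t_v)-\beta m\big|\le\varepsilon_mm$;
2. for all $i\le j$, at most $(\pi_{ij}+\varepsilon_m)m$ edges of $T$ join blocks $i$ and $j$;
3. $\sum_{u<v}W(t_u,t_v)\le(1+\varepsilon_m)m^2/2$.

Say that such a schedule *fits* $T$. By condition 1, a uniformly random schedule fits $T$ with probability at least $\frac12e^{-(\beta+\varepsilon_m)m}$. There are fewer than $m^m$ trees. So random sampling and a union bound give a list of $e^{(\beta+o(1))m}$ schedules containing one that fits each typical tree. Discard the schedules that violate condition 3.

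*Step 3: codebooks of orientations.* For each schedule and each $i\le j$, sample $\lceil m^22^{(\pi_{ij}+\varepsilon_m)m}\rceil$ uniformly random orientations of the edges joining blocks $i$ and $j$.

Consider any prescription of directions for at most $(\pi_{ij}+\varepsilon_m)m$ of these edges. It agrees with no sample with probability at most $e^{-m^2}$, and there are only $e^{O(m\ln m)}$ prescriptions. So we can fix lists in which every prescription is matched.

Choosing one entry from each list orients all of $K_m$. Since $\sum_{i\le j}\pi_{ij}=1$, there are $2^{(1+o(1))m}$ such choices for each schedule.

*Step 4: the model and its loss.* Fix a schedule and an orientation. For $v\ne1$, let $g_v(x)=W(t_v,t_u)$ if exactly one of the edges directed out of $v$ is present in $x$ and that edge is $vu$. Otherwise let $g_v(x)=0$. Let $g_1(x)$ indicate that no edge directed out of vertex 1 is present. Each $g_v$ has a D&C SPN of size $O(m)$ whose scope is the set of edges directed out of $v$. Define
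$$q(x)=\sum_{\text{schedules}}\ \sum_{\text{choices of entries}}\ \prod_vg_v(x).$$

By condition 3 and the AM–GM inequality, each product has total mass at most $(m/2)^{m-1}e^{o(m)}$. So $q$ has total mass at most $m^{m-1}e^{(\beta+o(1))m}$.

For a typical $T$, some schedule fits $T$. By condition 2, some choice of entries for this schedule directs every edge of $T$ from child to parent. Thus $q(T)\ge e^{(\beta-o(1))m}$ by condition 1, and the normalized model gives $T$ probability at least $e^{-o(m)}\mathcal D(T)$.

Let $p$ be the equal mixture of this model and the one that includes each edge independently with probability $2/m$. The latter gives every tree probability at least $e^{-O(m)}\mathcal D(T)$. Since atypical trees have probability $o(1)$, we get $\mathrm{KL}(\mathcal D\|p)=o(m)$.

*Step 5: the size.* Fix a schedule. A *state at $i$* is a choice of list entry for every pair $(j,l)$ with $j\le i<l$. The unique state at 0 is represented by the constant 1. For each state at $i\ge1$, create a sum node with one child for each choice of entries for the pairs $(j,i)$ with $j\le i$.

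The state and this choice together determine a state at $i-1$, as well as the direction of every edge meeting block $i$. The corresponding child is the product of the node for that earlier state and the functions $g_v$ for $v$ in block $i$. The node for the unique state at $h$ then computes this schedule's contribution to $q$.

The scope of the node for a state at $i$ consists of all edges within the first $i$ blocks, together with the edges that the state directs from those blocks to later ones. It depends only on the state, so the network is complete. It is decomposable because every edge is directed out of exactly one vertex.

The children created at stage $i$ are indexed by entries for the pairs $(j,l)$ with $j\le i\le l$. Those with $l>i$ have total $\pi$-mass at most $\gamma$, by Step 1. Those with $l=i$ have total mass at most $2/h$, since the marginals of $\pi$ are uniform. By (9), the total size is at most
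$$e^{(\beta+o(1))m}\,2^{(\gamma+2/h)m}=\Big(1+\frac{\ln2}2\Big)^m\,2^{(2/h+o(1))m}.$$
For large enough $h$, this is at most $b^m$ for all large $m$. ∎
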